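\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{claim}[lemma]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Deterministic Clustering and One-Dimensional Projections\\ in Almost Input-Sparsity Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Charikar, Henzinger, Hu, V\"otsch and Waingarten showed that projecting a dataset onto a random line loses only a factor $O(k^4)$ for $k$-means. We ask whether such a line can be found without randomness, in roughly the time needed to read the data, and we show that it can. Let $N$ be the number of points plus the number of non-zero input entries. For every fixed $\delta>0$, we deterministically find a line with loss $O(k^4)$ in time $O(N^{1+\delta})$. Up to logarithmic factors, no choice of line does better in the worst case. In the same time, we deterministically compute a constant-factor approximation for $k$-means and $k$-median, for arbitrary $k$ and in arbitrary dimension. In time $N\log^{O(1)}N$, we obtain ratio $2^{O((\log\log N)^2)}$. The main tool is a deterministic algorithm that finds, in time $O(N^{1+\delta})$, a linear map into $O(\log N)$ dimensions that preserves all pairwise distances up to a constant factor.
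\end{abstract}

\section{Introduction}

In the $k$-means problem, we are given $n$ points in $\R^d$, the rows of a matrix $X$. We look for $k$ centers that minimize the total squared distance from the points to their centers. When $k$ is large, comparing every point with every center is already too expensive, so one wants a running time that does not grow with $k$.

Charikar, Henzinger, Hu, V\"otsch and Waingarten~\cite{CHHVW} gave a very simple algorithm of this kind, called PRONE. It draws a Gaussian vector $v$, replaces each point $x$ by the number $\ip vx$, and runs $k$-means++ on these numbers. This takes expected time $O(\nnz(X)+n\log n)$, where $\nnz(X)$ counts the non-zero entries. They prove that, with probability $0.9$, every $r$-approximate partition on the line is $O(k^4r)$-approximate for $X$. They also experiment with two variants in which the distribution of $v$ depends on the data.

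Thus most lines are good. However, the conditions that make a line good refer to the unknown optimal clustering, so it is not clear how to recognize one. Trying a fixed list of lines is also slow, because any list of fewer than $d$ vectors misses some direction entirely. Writing $N=n+\nnz(X)$ for the input size, we ask:
\begin{quote}
Can a good line be computed deterministically from the data, in time almost linear in $N$ and independent of $k$?
\end{quote}

The existing tools fall into three groups.
\begin{enumerate}[label=\Alph*.]
\item \textbf{Randomized projections and hashing.} \textbf{Plus:} Dupr\'e la Tour and Saulpic~\cite{DS} obtain a constant ratio for every $k$, in time that grows as $n^{1+\delta}$; see also~\cite{JJLL}. \textbf{Minus:} These algorithms, like PRONE, may return a bad solution with some probability.

\item \textbf{Deterministic algorithms for general metrics.} \textbf{Plus:} A constant ratio is possible in roughly quadratic time~\cite{MP}, and faster for small $k$~\cite{GMMO}. Costa and Farokhnejad~\cite{CF} obtain ratio $O(\log^2(n/k))$ for $k$-means with $\tO(nk)$ distance evaluations. \textbf{Minus:} In general metrics, $\Omega(nk)$ evaluations are necessary.

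\item \textbf{Deterministic geometric methods.} \textbf{Plus:} The Johnson--Lindenstrauss lemma can be derandomized for an explicit list of vectors~\cite{EIO,DGO}. Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS} derandomize dimension reduction for clustering. \textbf{Minus:} The list of all differences has quadratic length, and~\cite{CSS} takes time $k^{O(\log\log k)}\mathrm{poly}(nd)$ at fixed accuracy. Methods based on quadtrees or coordinate splits~\cite{Chan,HP} are fast, but they lose factors polynomial in $d$.
\end{enumerate}

\paragraph{Theoretical Results.} We answer the question positively. For every fixed $\delta>0$, each of the following can be computed deterministically in time $O(N^{1+\delta})$:
\begin{itemize}
\item a line with loss $O(k^4)$, matching the random line of~\cite{CHHVW};
\item a constant-factor approximate clustering, with at most $k$ centers and an assignment of all points;
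\item a linear map into $O(\log N)$ dimensions with constant distortion on all pairs of points.
\end{itemize}
The running times do not depend on the aspect ratio of the data. The last two results extend to time $N\log^{O(1)}N$, where the constant becomes $2^{O((\log\log N)^2)}$. We also show that on some datasets every line loses $k^4/\log^{O(1)}k$. In particular, no data-dependent choice of direction improves the exponent.

We know of no earlier deterministic algorithm that achieves a constant ratio in time $N^{1+\delta}$ for arbitrary $k$ and $d$. The gain over group B is for large $k$. For polylogarithmic $k$ and near-linear time, the ratio of~\cite{CF} is better than ours.

\paragraph{Related Work.} Sparse spanners in high dimensions can be built quickly using random hashing~\cite{HIS}. Theorem~\ref{thm:embed} and Lemma~\ref{lem:spanner} below together give a deterministic construction. For offline $(1+\eps)$-approximate nearest neighbors, deterministic subquadratic algorithms are known~\cite{ACW}.

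Several of our ingredients are borrowed. The argument that lifts a partition from the line is that of~\cite{CHHVW}, who follow~\cite{CEMMP}. The greedy algorithm of Section~\ref{sec:greedy} and the plan of its analysis are due to Mettu and Plaxton~\cite{MP}, in the form given by~\cite{DS}; we include a proof for our version. Hierarchies of arbitrary blocks of points appear in~\cite{GMMO,CF}, and~\cite{CF} also keeps all points at every level so that losses add rather than multiply. Searching for a direction by counting inversions comes from slope selection~\cite{CSSS}. Ru\v zi\'c~\cite{Ruzic} combines inversion counting with repeated merging of pieces of a key to construct injective hash functions deterministically.

\section{Overview of the Algorithm and Proof Techniques}

The results hold for $(k,z)$-clustering, which sums the $z$-th powers of distances, for any fixed $z\ge1$. The algorithm has three steps.
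\begin{enumerate}
\item Compute a linear map $\Pi$ into few dimensions that has small distortion on $X$.
\item Cluster $\Pi X$ greedily, using shifted grids to find and count nearby points.
\item Find a direction $g$ that keeps the chosen centers apart and does not inflate the cost of their clusters. Output $v=\Pi^\top g$.
\end{enumerate}
The order of PRONE is reversed here: the clustering comes first, and the line is derived from it. Throughout, $\tO$ hides powers of $\log N$.

\begin{theorem}\label{thm:line}
Fix $\delta>0$. Given $X$ and $k$, a deterministic algorithm finds in time $O(N^{1+\delta})$ a vector $v\in\R^d$ with the following property. For every $r\ge1$, each partition that is $r$-approximate for the numbers $\ip vx$, $x\in X$, is $O(k^{2z}r)$-approximate for $X$.
\end{theorem}

\begin{theorem}\label{thm:cluster}
Given $X$, $k$ and an integer $2\le h\le\log_2N$, a deterministic algorithm finds in time $\tO(N^{1+3/h})$ at most $k$ centers from $X$, and an assignment of the points to them, with approximation ratio $h^{O(\log h)}$.
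\end{theorem}

\begin{theorem}\label{thm:embed}
Given $X$ and an integer $2\le h\le\log_2N$, a deterministic algorithm finds in time $\tO(N^{1+3/h})$ a matrix $\Pi$ with $O(h^3\log N)$ rows such that
\[
\|x-y\|\le\|\Pi x-\Pi y\|\le h^{O(\log h)}\|x-y\|\qquad\text{for all }x,y\in X.
\]
\end{theorem}

\begin{proposition}\label{prop:lower}
For every sufficiently large $k$, there is a dataset $X$ such that, for every $v$, some partition is $O(1)$-approximate for the numbers $\ip vx$ but has ratio $\Omega(k^{2z}/\log^{2z+1}k)$ for $X$.
\end{proposition}

\subsection{Dimension Reduction Without Listing the Pairs}

We can afford to preserve the lengths of only about $n^{1+\delta}$ chosen vectors, so we choose them in $h$ adaptive rounds. The points are kept in overlapping buckets. Each bucket has some \emph{leaders}, and each of its points is close to a leader in the original space. In one round we group the leaders and preserve the vector from each point to the leaders of its group. We then split the buckets by a grid in the image. If two points from one group stay together, they are certified to be close and can share a leader. After $h$ rounds every bucket has one leader. Hence no pair is contracted much.

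This does not yet prevent expansion. However, the procedure also gives a sparse graph in which any $x,y$ are joined by a path of true length $O(\|\Pi(x-y)\|)$. We run it simultaneously on $O(d)$ copies of the data, with the signs of the coordinates flipped according to the rows of a Hadamard matrix. Whatever $\Pi$ turns out to be, each pair is unexpanded in some copy. The union of the graphs is therefore a spanner, and a second run that preserves its edges controls expansion too. We remove the extra factor $d$ in the running time by compressing blocks of coordinates.

\subsection{Finding the Line by Counting Inversions}

Each pair of centers forbids a thin slab of directions. There are too many slabs to list, but the number of their central hyperplanes that cross a given segment is an inversion count. From such counts we build a potential function that approximates the Gaussian-weighted number of hyperplanes near the current vector. We then refine the vector scale by scale. The potential shrinks almost exactly in proportion to the scale, so at scale $\Theta(1/k^2)$ no hyperplane remains nearby.

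\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean unless marked otherwise. The cost of a partition $\mathcal Y$ of $X$ into at most $k$ parts is
\[
\cost_z(\mathcal Y)=\sum_{Y\in\mathcal Y}\min_c\sum_{x\in Y}\|x-c\|^z,
\]
and $\opt_{k,z}(X)$ is the least such cost. An assignment $\sigma$ of points to centers costs $\sum_x\|x-\sigma(x)\|^z$. A solution is \emph{$r$-approximate} if it costs at most $r\cdot\opt_{k,z}(X)$. Requiring the centers to be data points raises the optimum by a factor of at most $2^z$: move each center to its nearest data point.

We use a real RAM with $\exp$ and $\log$, and we round only numbers of magnitude $N^{O(1)}$. Deleting zero columns ensures $d\le N$. We assume that $N$ exceeds a sufficiently large constant, and we put $\Lambda=N^2$. Every auxiliary point set will have at most $N$ points and dimension at most $N^2$, and every list will have length $N^{O(1)}$. The lemmas are stated under these assumptions. In particular, $n\sqrt d\le\Lambda$, and a matrix with unit columns has operator norm at most $\Lambda$.

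The \emph{weight} of a vector is its storage cost $w(x)=1+\nnz(x)$. Weights of lists, sets and families of sets are defined by summation. The \emph{spread} of a set is the ratio of its largest to its smallest non-zero distance. A map has \emph{distortion} $D$ on a set if, after rescaling, it multiplies each distance by a factor in $[1,D]$. The symbols $Z,Z'$ denote independent standard Gaussians, with density $\varphi$.

The next three lemmas are variants of standard tools. We prove them in the forms we need.

\subsection{Preserving a List of Vectors}

\begin{lemma}[cf.~\cite{EIO,DGO}]\label{lem:list}
Let $U$ be a list of $m$ vectors in $\R^d$, let $0<\eps\le1/2$, and let $t>8\eps^{-2}\ln(2m)$. In time $O(t(d+w(U)))$ we can find $S\in\{\pm t^{-1/2}\}^{t\times d}$ with $e^{-\eps}\|u\|\le\|Su\|\le e^{\eps}\|u\|$ for all $u\in U$.
\end{lemma}
\begin{proof}
Discard zero vectors, normalize the others, and put $\theta=\eps/4$. We fix the signs one at a time, regarding the unfixed ones as independent and uniform. For a given $u$, let $y_i=\sqrt t\,(Su)_i$. Let $a_i$ be the contribution of the fixed signs to $y_i$, and let $s_i^2$ be its remaining variance. Define
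\[
F_{u,i}=\E\,e^{\theta(a_i+s_iZ)^2}=\E\,e^{\sqrt{2\theta}a_iZ'+\theta s_i^2Z'^2},
\qquad
G_{u,i}=\E\,[1-\theta y_i^2+\theta^2y_i^4/2].
\]
Both are positive, and both have closed forms that can be updated in constant time. Averaging over the next sign preserves $G_{u,i}$. It does not increase $F_{u,i}$, because $\cosh x\le e^{x^2/2}$. So we can choose each sign without increasing
\[
\sum_{u\in U}\Big(e^{-\theta t(1+\eps)}\prod_iF_{u,i}+e^{\theta t(1-\eps)}\prod_iG_{u,i}\Big).
\]
A sign in column $j$ affects only the vectors with $u_j\ne0$, which gives the running time.

Initially $F_{u,i}=(1-2\theta)^{-1/2}\le e^{\theta+2\theta^2}$ and $G_{u,i}\le1-\theta+3\theta^2/2\le e^{-\theta+2\theta^2}$. The sum is thus at most $2me^{-t\eps^2/8}<1$. At the end, $F_{u,i}=e^{\theta y_i^2}$ and $G_{u,i}\ge e^{-\theta y_i^2}$. Hence $1-\eps<\|Su\|^2<1+\eps$.
\end{proof}

\subsection{Shifted Grids}

\begin{lemma}\label{lem:grid}
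Let $t$ and $1/\gamma\ge1$ be at most $\log^{O(1)}N$. Consider points in $\R^t$ with diameter $N^{O(1)}$, carrying positive integer masses of total $W$. In time $\tO(e^{\gamma t}W)$ we can find a grid whose cells have diameter at most $11\gamma^{-3/2}$, and list for each point the cells within distance $1$ of it. The mass-weighted average length of the lists is at most $e^{\gamma t}$.
\end{lemma}
\begin{proof}
Translate one point to the origin. Put $\lambda=\gamma t/2$ and $q=\lceil4/\gamma\rceil$, and use cells of side $\ell=4\sqrt{\pi/\lambda}/\gamma$. Their diameter is $\ell\sqrt t\le11\gamma^{-3/2}$. Let $\chi(a)=e^{-\lambda\,\dist(a,[0,\ell])^2}$ when this distance is at most $1$, and $\chi(a)=0$ otherwise. Let $f(a)=\sum_{i\in\mathbb Z}\chi(a-i\ell)$. If the grid is shifted by $s\in\R^t$, the list of $x$ has length at most $e^\lambda\prod_jf(x_j-s_j)$.

The function $\chi$ is unimodal and at most $1$. So for every $a$, the average of $f(a-s_j)$ over $s_j\in\{0,\ell/q,\dots,(q-1)\ell/q\}$ is at most
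\[
\frac1\ell\int\chi+\frac1q\le1+\frac{\sqrt{\pi/\lambda}}\ell+\frac1q\le1+\frac\gamma2.
\]
Choose $s_1,\dots,s_t$ in turn, so that the mass-weighted sum of the partial products grows by a factor of at most $1+\gamma/2$ each time. This gives the bound on the lists. Each list is enumerated by depth-first search over the coordinates. Every partial choice with squared distance at most $1$ extends to a listed cell, so the search takes time $\tO(1)$ per listed cell.
\end{proof}

\subsection{Removing the Dependence on the Spread}

In each coordinate, sort the values taken by the points, together with $0$. A \emph{gap} is an interval between consecutive distinct values. Cutting at a collection of gaps partitions the points into classes. Let $\mathcal P(\tau)$ be the partition obtained by cutting at all gaps longer than $\tau$. Its classes have diameter at most $n\sqrt d\,\tau\le\Lambda\tau$, and points in different classes are more than $\tau$ apart. Coarse hierarchies of this kind are used in~\cite{HP}.

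\begin{lemma}\label{lem:scales}
In time $\tO(w(X))$ we can cut at the gaps in order of decreasing length and record every split of a class. In the same time, we can find a family $\F$ of subsets of $X$, each of spread at most $\Lambda^4$, with $w(\F)=\tO(w(X))$ and the following property. For any $x\ne y$ in $X$, some $Y\in\F$ contains points $x',y'$ with
\[
\|x-x'\|,\ \|y-y'\|\le2\|x-y\|/\Lambda^2.
\]
\end{lemma}
\begin{proof}
A new cut divides a run of one sorted coordinate list into two sides. If the run contains $0$, scan the side without $0$. Otherwise scan the side with fewer entries. Moving the scanned points out of their classes performs all the splits, and each non-zero entry is scanned $O(\log N)$ times. We store the classes in balanced search trees and represent each class by its lightest point, breaking ties by index. Each split creates one new representative, which is at least as heavy as the old one.

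Let $\tau_1$ be the largest gap length, and let $\tau_{j+1}$ be the largest gap length that is at most $\tau_j/2$. For each $j$ and each class of $\mathcal P(\tau_j)$ that is split in $\mathcal P(\tau_j/\Lambda^3)$, add to $\F$ the set of representatives of its subclasses. This set has spread at most $\Lambda^4$. Its weight is at most twice that of the representatives created by the splits involved. Each split is involved for $O(\log N)$ values of $j$, which bounds both $w(\F)$ and the time.

Given $x\ne y$, choose $j$ so that the longest gap separating them has length in $(\tau_j/2,\tau_j]$. They share a class of $\mathcal P(\tau_j)$ but not of $\mathcal P(\tau_j/\Lambda^3)$. Each is within $\tau_j/\Lambda^2\le2\|x-y\|/\Lambda^2$ of its representative in the latter partition.
\end{proof}

\section{Approximation Guarantees from a Deterministic Line}\label{sec:line}

This section derives Theorem~\ref{thm:line} from Theorems~\ref{thm:cluster} and~\ref{thm:embed}, whose proofs come later. The additional ingredient is the following lemma.

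\begin{lemma}\label{lem:direction}
Let $T=O(\log N)$. Given a set $P\subset\R^T$ of at most $k\le n$ points and vectors $y_1,\dots,y_n\in\R^T$, we can find in time $nN^{o(1)}$ a vector $g^*$ such that
\[
\|p-p'\|\le50k^2\,|\ip{g^*}{p-p'}|\quad\text{for all }p,p'\in P,
\qquad
\sum_i|\ip{g^*}{y_i}|^z\le O(1)\sum_i\|y_i\|^z.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:line} assuming Lemma~\ref{lem:direction}]
Fix an integer $h\ge2$ with $3/h<\delta$. Compute $\Pi$ by Theorem~\ref{thm:embed}, and compute centers $C\subseteq X$ and an assignment $\sigma$ by Theorem~\ref{thm:cluster}. Apply Lemma~\ref{lem:direction} to $P=\Pi C$ and the vectors $\Pi(x-\sigma(x))$. Put $v=\Pi^\top g^*$ and $\pi(x)=\ip vx$.

Let $e(x)=\|x-\sigma(x)\|+|\pi(x)-\pi(\sigma(x))|$. Since $\Pi$ has constant distortion and $\sigma$ has constant ratio,
\[
\opt_{k,z}(\pi X)\le\sum_xe(x)^z=O(\opt_{k,z}(X)).
\]
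Passing from $x$ to $y$ through $\sigma(x)$ and $\sigma(y)$ gives
\begin{equation}\label{eq:lift}
\|x-y\|\le50k^2\big(|\pi(x)-\pi(y)|+e(x)+e(y)\big).
\end{equation}
For a part $Y$, the quantity $|Y|^{-1}\sum_{x,y\in Y}\|x-y\|^z$ lies between the cost of $Y$ and $2^z$ times that cost. The same holds on the line. Raising \eqref{eq:lift} to the power $z$ and summing in this way, we obtain for every partition $\mathcal Y$
\[
\cost_z(\mathcal Y)\le O(k^{2z})\Big(\cost_z(\pi\mathcal Y)+\sum_xe(x)^z\Big).
\]
If $\mathcal Y$ is $r$-approximate on the line, the right side is $O(k^{2z}r)\,\opt_{k,z}(X)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:direction}}

If $|P|=1$, take $g^*=0$. Otherwise let $u$ range over the $m=\binom{|P|}2$ normalized differences of pairs in $P$. We never list these vectors. Define the seminorm
\[
\|g\|_*=\Big(\sum_i|\ip g{y_i}|^z\Big/\sum_i\|y_i\|^z\Big)^{1/z},
\]
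which is taken to be zero if all $y_i$ vanish. Set
\[
K=T+\lceil\log_2N\rceil,\qquad\theta=K^{-5},\qquad M=K^8,\qquad\eps=K^{-14-z},\qquad\tau=\sqrt\eps.
\]

We use a theorem of Meka and Zuckerman~\cite{MZ}. For $1/q\le\eta<1$, there is a polynomial-time generator with seed length $O(\log q+\log^2(1/\eta))$ and output in $\{\pm1\}^q$, under which every halfspace has probability within $\eta$ of its probability under the uniform distribution.

\begin{claim}\label{cl:G}
In time $2^{O((\log\log N)^2)}$ we can construct a multiset $G\subset\R^T$ of vectors of norm at most $K$ with the following property. For uniform $g\in G$ and any unit vector $u$, the distribution functions of $\ip gu$ and $Z$ differ by at most $\eps$.
\end{claim}
\begin{proof}
Let $\eta=\eps/K^2$ and $B=\lceil\eta^{-2}\rceil$. Generate $TB$ signs from each seed, and let each coordinate of $g$ be the sum of its own $B$ signs divided by $\sqrt B$. By the Berry--Esseen theorem, the distribution functions differ by $O(\eta)$. The fraction of vectors with a coordinate exceeding $\sqrt K$ in absolute value is therefore $O(T(\eta+e^{-K/2}))=O(\eps/K)$. Discard these vectors.
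\end{proof}

Below, $g$ and $g'$ are independent and uniform in $G$. Integrating tail probabilities gives $\E|\ip gu|^z\le\E|Z|^z+2\eps K^z$ for every unit vector $u$. Hence $\E\|g\|_*\le\beta$, where $\beta=(\E|Z|^z+1)^{1/z}$ is a constant.

\paragraph{Potential Function $\Psi$.} For $a,b\in\R^T$, let $I(a,b)$ count the differences $u$ with $|\ip au|<|\ip bu|$. These correspond to the pairs of $P$ that are strictly ordered in opposite ways by $a+b$ and $a-b$. Merge sort therefore computes $I(a,b)$ in time $\tO(k)$. With $\mu=\E|Z|$ and $e_j$ the standard basis vectors, define
\[
\Psi(a)=\frac1{2\mu\tau}\,\E\,I(a+g,\tau g')+2\theta\sum_{j=1}^TI(a,3K^2e_j).
\]
This can be evaluated in time $kN^{o(1)}$.

\begin{claim}\label{cl:potential}
The potential has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\Psi(a)<0.2$, then $|\ip au|>1$ for every difference $u$.
\item $\E\,\Psi(M_1g)\le m/M_1$ whenever $1\le M_1\le M$.
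\item $\E\,\Psi(M(a+g))\le\frac{1+1/K}M\,\Psi(a)$ for every $a$.
\end{enumerate}
\end{claim}
\begin{proof}
We have $\Psi(a)=\sum_u\psi_u(\ip au)$, where
\[
\psi_u(y)=\frac{\Pr\big[\,|y+\ip gu|<\tau|\ip{g'}u|\,\big]}{2\mu\tau}+2\theta\cdot\#\{j:|y|<3K^2|u_j|\}\ \ge\ 0.
\]
Replacing $\ip gu$ by $Z$ and then $\ip{g'}u$ by $Z'$ changes the probability by at most $4\eps$. Since $\varphi$ is $1$-Lipschitz, the resulting probability is $2\mu\tau\varphi(y)+O(\tau^2)$. So the first term differs from $\varphi(y)$ by $O(\tau)$, which is at most $\theta$. It vanishes for $|y|\ge2K$. The second term is at most $2\theta K$, and it vanishes for $|y|\ge3K^2$. It is at least $2\theta$ for $|y|\le2K$, because some $|u_j|$ is at least $1/K$. Therefore
\[
\psi_u(y)\ge\varphi(y)+\theta\quad\text{for }|y|\le2K,
\qquad
\psi_u(y)\le\bar\psi(y):=(\varphi(y)+3\theta K)\,\mathbf 1[|y|\le3K^2]\quad\text{for all }y.
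\]
The lower bound gives (i), since $\varphi(1)>0.2$.

The function $\bar\psi$ has total variation at most $2$, and its integral is at most $1+18\theta K^3\le1+1/K$. By Claim~\ref{cl:G}, for any $M'>0$,
\begin{equation}\label{eq:smooth}
\E\,\psi_u\big(M'(y+\ip gu)\big)\le2\eps+\frac1{M'}\int\bar\psi(s)\,\varphi(s/M'-y)\,ds.
\end{equation}
Taking $y=0$ and $M'=M_1$, and using $\varphi\le0.4$, proves (ii).

For (iii), fix $u$ and let $y=\ip au$. If $|y|>2K$, then $|M(y+\ip gu)|>MK>3K^2$ for every $g$, so $u$ contributes nothing to the left side. Otherwise, \eqref{eq:smooth} bounds its contribution by
\[
\frac{1+1/K}M\Big(\varphi(y)+\frac{3K^2}M+2\eps M\Big)\le\frac{1+1/K}M\,(\varphi(y)+\theta)\le\frac{1+1/K}M\,\psi_u(y).\qedhere
\]
\end{proof}

Write $100m=M_1M^{s-1}$ with $1\le M_1<M$ and an integer $s\ge1$. Then $s\le K$. We will choose $g_1,\dots,g_s\in G$ and put $a_1=M_1g_1$ and $a_i=M(a_{i-1}+g_i)$ for $i\ge2$. The output is
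\[
g^*=\frac{a_s}{100m}=\sum_{i=1}^s\alpha_ig_i,
\qquad\text{where }\alpha_1=1\text{ and }\alpha_i=\frac1{M_1M^{i-2}}\text{ for }i\ge2.
\]
Note that $\sum_i\alpha_i\le3$. In step $i$, choose $g_i$ to minimize
\[
\Phi_i=\Big(\frac{1+1/K}M\Big)^{s-i}\Psi(a_i)+\frac1{100\beta}\Big(\sum_{j\le i}\alpha_j\|g_j\|_*+\beta\sum_{j>i}\alpha_j\Big).
\]
Compare this choice with a uniformly random one. Part (ii) of Claim~\ref{cl:potential} gives $\Phi_1\le(e+3)/100<0.06$, and part (iii) gives $\Phi_i\le\Phi_{i-1}$. So $\Phi_s<0.06$. It follows that $\|g^*\|_*\le6\beta$. By part (i), also $|\ip{g^*}u|>1/(100m)\ge1/(50k^2)$ for every difference $u$. We evaluate $s|G|$ potentials in total, which takes time $nN^{o(1)}$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $t=\lceil C\log k\rceil$ and $\gamma=C'\log^2k/k^2$, where $C$ and then $C'$ are large constants. Draw independent standard Gaussian points $p_1,\dots,p_k\in\R^t$. With high probability, all their distances lie in $[\sqrt t,2\sqrt t]$.

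Fix a unit vector $v$. With probability $1-e^{-\Omega(k)}$, at least $k/4$ of the first $\lceil k/2\rceil$ projections lie in $[-1,1]$. If these are pairwise more than $\gamma/2$ apart, their $\gamma/4$-neighborhoods are disjoint and have total Gaussian measure $\Omega(\gamma k)$. So the probability that all $k$ projections are pairwise more than $\gamma/2$ apart is at most $e^{-\Omega(k)}+e^{-\Omega(\gamma k^2)}$. The sphere has a $k^{-3}$-net of size $e^{O(\log^2k)}$. By a union bound, we can fix the points so that for \emph{every} unit vector $v$, two projections are within $\gamma$ of each other.

Let $X$ consist of the $p_i$ and the $t$ extra points $p_1+\gamma\sqrt t\,e_j$. The \emph{natural} partition puts the extra points with $p_1$ and leaves the other points alone. It costs at most $t(\gamma\sqrt t)^z$. Every other partition into at most $k$ parts joins two points at distance at least $\sqrt t/2$. Its ratio is thus at least $1/(t(4\gamma)^z)=\Omega(k^{2z}/\log^{2z+1}k)$.

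It remains to find another partition that is $O(1)$-approximate on the line. This is immediate if $v=0$ or if the natural partition is not optimal on the line. Otherwise, normalize $v$. Some $|v_j|$ is at least $1/\sqrt t$, so the optimum on the line is at least $(\gamma/2)^z$. Take $i\ne i'$ with $i\ne1$ such that $p_i$ and $p_{i'}$ project within $\gamma$ of each other. Moving $p_i$ into the part of $p_{i'}$ increases the cost on the line by at most a constant factor. \qed

\section{Efficient Deterministic Dimension Reduction}\label{sec:embed}

We now prove Theorem~\ref{thm:embed}. Duplicate points play no role in this section, and we remove them whenever they arise. An edge $\{x,y\}$ of a graph on points has \emph{length} $\|x-y\|$ and \emph{weight} $w(x-y)$. The graph is an \emph{$\alpha$-spanner} if any $x,y$ are joined by a path of length at most $\alpha\|x-y\|$. The central step is the following lemma, in which $T=O(h^3\log N)$ and $\kappa=O(h^8)$ are fixed parameters.

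\begin{lemma}[Short Images Have Short Paths]\label{lem:core}
Let $\F$ be a family of subsets of $\R^d$, each of spread at most $\Lambda^4$, and let $U$ be a list of vectors. In time $\tO(d+w(U)+N^{2/h}w(\F))$ we can find a $T\times d$ matrix $\Pi$ with unit columns, and a graph $H_Y$ on each $Y\in\F$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\|\Pi u\|\le2\|u\|$ for all $u\in U$;
\item any $x,y\in Y$ are joined in $H_Y$ by a path of length at most $\kappa\|\Pi(x-y)\|$;
\item the graphs have total weight $\tO(N^{1/h}w(\F))$.
\end{enumerate}
\end{lemma}

We prove it in Section~\ref{sec:core}. In Section~\ref{sec:consequences} we prove the next four lemmas, the first three of which follow from it.

\begin{lemma}[No Contraction]\label{lem:contract}
Given $X\subset\R^d$ and a list $U$, we can find in time $\tO(d+w(U)+N^{2/h}w(X))$ a $T\times d$ matrix $\Pi$ such that $\|\Pi u\|\le2\|u\|$ for all $u\in U$, and $\|x-y\|\le2\kappa\|\Pi(x-y)\|$ for all $x,y\in X$.
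\end{lemma}

\begin{lemma}[Spanners]\label{lem:spanner}
Given $X\subset\R^d$, we can find in time $\tO(N^{2/h}d\,w(X))$ a $2\kappa$-spanner of total weight $\tO(N^{1/h}d\,w(X))$.
\end{lemma}

\begin{lemma}[Dense Inputs]\label{lem:dense}
Given $n$ points in $\R^d$, we can map them to $\R^T$ with distortion $h^{O(\log h)}$ in time $\tO(N^{3/h}nd)$.
\end{lemma}

\begin{lemma}[Uniformly Sparse Inputs]\label{lem:sparse}
Let $s$ be a power of two and let $d\le N$. Given at most $2N/s$ points in $\R^d$, each with at most $s$ non-zero entries, we can map them to $O(s\log^4N)$ dimensions with distortion $\sqrt3$ in time $\tO(N)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:embed} assuming Lemmas~\ref{lem:contract}--\ref{lem:sparse}]
Let $x^{[s]}$ be obtained from $x$ by keeping only its $s$ entries of largest absolute value. For each power of two $s<2d$, put
\[
X_s=\{x^{[s]}:x\in X,\ \nnz(x)>s/2\}.
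\]
Then $|X_s|\le2N/s$. Apply Lemma~\ref{lem:sparse} and then Lemma~\ref{lem:dense} to $X_s$, and apply Lemma~\ref{lem:spanner} to the resulting points in $\R^T$. This takes time $\tO(N^{1+3/h})$. Viewed as a graph on $X_s$, the result is an $\alpha$-spanner with $\alpha=h^{O(\log h)}$. It has $\tO(N^{1/h}|X_s|)$ edges, each of weight at most $2s+1$.

Let $U$ contain the edge vectors of all these spanners, all $x\in X$, and all the vectors $x-x^{[s]}$. Then $w(U)=\tO(N^{1+1/h})$. Apply Lemma~\ref{lem:contract} to $X$ and $U$. It remains to bound the expansion of the resulting matrix $\Pi$.

Take $x,y\in X$ with $\nnz(x)\le\nnz(y)$. If $x=0$, then $y-x\in U$. Otherwise, choose $s$ with $s/2<\nnz(x)\le s$, so that $x$ and $y^{[s]}$ both belong to $X_s$. Among vectors with at most $s$ non-zero entries, $y^{[s]}$ is closest to $y$. Hence $\|y-y^{[s]}\|\le\|y-x\|$ and $\|y^{[s]}-x\|\le2\|y-x\|$. So $y-x$ is a sum of vectors from $\pm U$ of total length at most $(1+2\alpha)\|y-x\|$. It follows that $\|\Pi(y-x)\|\le2(1+2\alpha)\|y-x\|$. We output $2\kappa\Pi$.
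\end{proof}

\subsection{Proof of Lemma~\ref{lem:core}}\label{sec:core}

Let $t=\lceil c_0h^2\ln N\rceil$, where the constant $c_0$ is large enough for Lemma~\ref{lem:list} to apply with $\eps=1/h$ to all our lists. Put
\[
T=ht,\qquad L=\lceil N^{1/h}\rceil,\qquad\gamma=\frac{\ln N}{h^2t},\qquad\Gamma=2+11\gamma^{-3/2}=O(h^6).
\]
Define $\rho_0=0$ and $\rho_i=e^{2/h}(\rho_{i-1}+\Gamma)$. Then $\rho_h\le e^2h\Gamma$, and we set $\kappa=4\sqrt h\,\rho_h=O(h^8)$.

\paragraph{Blocks, Buckets and Leaders.} We may assume that each $Y\in\F$ has at least two points. Order its points by non-decreasing weight, and divide them into consecutive \emph{level-$i$ blocks} of $L^i$ points, the last of which may be shorter. Level-$0$ blocks are single points, and the only level-$h$ block is $Y$. Let $\Delta_Y$ be any one non-zero distance in $Y$. The \emph{scales} of $Y$ are the $O(\log N)$ numbers $2^j\Delta_Y$, $j\in\mathbb Z$, that lie in $[\Lambda^{-6}\Delta_Y,\Lambda^6\Delta_Y]$.

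For each $Y$ and each of its scales $r$, we maintain a collection of possibly overlapping subsets of $Y$, called \emph{buckets}. Round $i$ computes one $t\times d$ matrix $S_i$, which is shared by all $Y$ and $r$. After round $i$, the following invariants hold.
\begin{enumerate}[label=(\alph*)]
\item The buckets for $(Y,r)$ have total weight at most $N^{i/h^2}w(Y)$.
\item If $x,y\in Y$ satisfy $\|S_j(x-y)\|\le r$ for all $j\le i$, then some bucket contains both.
\item For each bucket $Q$ and each level-$i$ block $B$ that meets $Q$, we store a \emph{leader} $q(Q,B)\in Y$. For every $x\in Q\cap B$, the leader comes no later than $x$ in the order, and $\|x-q(Q,B)\|\le\rho_ir$.
\end{enumerate}
A leader need not belong to its bucket. For $i=0$, the only bucket is $Y$, and each point is its own leader.

\paragraph{Round $i$.} We form a list of \emph{protected} vectors, starting with $U$. For each current bucket $Q$ and each $x\in Q$, consider the level-$(i-1)$ blocks $B$ that meet $Q$, lie in the level-$i$ block of $x$, and either contain $x$ or precede it. Protect $x-q(Q,B)$ for each of these blocks. This gives at most $L$ vectors for each pair $(Q,x)$. Each has weight at most $2w(x)$, because the leader comes no later than $x$. By (a), the whole list has weight $w(U)+\tO(N^{2/h}w(\F))$. Compute $S_i$ from this list by Lemma~\ref{lem:list}, with $\eps=1/h$.

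For each bucket $Q$ at scale $r$, apply Lemma~\ref{lem:grid} to the points $S_ix/r$, $x\in Q$, with masses $w(x)$. Replace $Q$ by one new bucket for each listed cell, consisting of the points that list the cell. The total weight grows by a factor of at most $e^{\gamma t}=N^{1/h^2}$, which gives (a). If $x,y\in Q$ and $\|S_i(x-y)\|\le r$, then both points list the cell containing $S_ix/r$. This gives (b).

For (c), let $Q'\subseteq Q$ be a new bucket and let $B'$ be a level-$i$ block that meets it. Let $y$ be the first point of $Q'\cap B'$, and let $B$ be the level-$(i-1)$ block of $y$. We take $q=q(Q,B)$ as the leader of $(Q',B')$. It comes no later than $y$. For every $x\in Q'\cap B'$, both $x-q$ and $y-q$ were protected. Also $\|S_i(x-y)\|\le\Gamma r$, because $x$ and $y$ list the same cell. Therefore
\[
\|x-q\|\le e^{1/h}\|S_i(x-q)\|\le e^{1/h}\big(\Gamma r+e^{1/h}\|y-q\|\big)\le\rho_ir.
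\]
The round takes time $\tO(d+w(U)+N^{2/h}w(\F))$, and there are $h\le\log_2N$ rounds.

\paragraph{The Output.} Stack $S_1,\dots,S_h$ and divide by $\sqrt h$ to obtain $\Pi$. This matrix has unit columns and satisfies (i). After round $h$, every bucket has a single leader. The graph $H_Y$ joins each point of each final bucket for $Y$, at every scale, to the leader of that bucket. Invariants (a) and (c) give (iii).

For (ii), take $x\ne y$ in $Y$, and let $r$ be the smallest scale with $\max_i\|S_i(x-y)\|\le r$. Such a scale exists because $\|S_i(x-y)\|\le\Lambda^5\Delta_Y$. By (b) and (c), the points are joined through a leader by a path of length at most $2\rho_hr$. Since $\|x-y\|\ge\Lambda^{-4}\Delta_Y$, this shows that $r$ is not the lowest scale of $Y$. Hence
\[
r<2\max_i\|S_i(x-y)\|\le2\sqrt h\,\|\Pi(x-y)\|,
\]
and the path has length at most $\kappa\|\Pi(x-y)\|$. \qed

\subsection{Proofs of Lemmas~\ref{lem:contract}--\ref{lem:sparse}}\label{sec:consequences}

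\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Apply Lemma~\ref{lem:core} to $U$ and the family from Lemma~\ref{lem:scales}. Given $x\ne y$, take $x',y'$ as in the latter lemma, and write $u=x-y$ and $u'=x'-y'$. Then $\|u-u'\|\le4\|u\|/\Lambda^2$, and property (ii) gives $\|u'\|\le\kappa\|\Pi u'\|$. Since $\Pi$ has operator norm at most $\Lambda$,
\[
\|u\|\le\kappa\|\Pi u\|+(1+\kappa\Lambda)\|u-u'\|\le\kappa\|\Pi u\|+\|u\|/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spanner}]
Index the coordinates by distinct strings $j\in\{0,1\}^{\lceil\log_2d\rceil}$. For each string $a$ of this length, let $D_a$ be the diagonal matrix with entries $(-1)^{a\cdot j}$. There are fewer than $2d$ such matrices, and they preserve lengths and weights. For \emph{every} matrix $\Pi$ with unit columns and every vector $u$, the cross terms cancel on averaging over $a$:
\begin{equation}\label{eq:hadamard}
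\E_a\|\Pi D_au\|^2=\sum_ju_j^2\|\Pi e_j\|^2=\|u\|^2.
\end{equation}

Take $\F$ from Lemma~\ref{lem:scales}. Apply Lemma~\ref{lem:core} once, with $U$ empty, to the family of all sets $D_aY$ with $Y\in\F$. Transfer the graph on each $D_aY$ back to $Y$, and let $H$ be the union of these graphs. The time and weight bounds follow. For $x,y\in Y$, equation \eqref{eq:hadamard} provides an $a$ with $\|\Pi D_a(x-y)\|\le\|x-y\|$. So $H$ joins $x$ and $y$ by a path of length at most $\kappa\|x-y\|$.

For general $x\ne y$ in $X$, we use induction over the pairs in order of distance. Take $x',y'$ from Lemma~\ref{lem:scales}, and apply the induction hypothesis to $(x,x')$ and $(y',y)$. The combined path has length at most
\[
\Big(2\kappa\cdot\frac4{\Lambda^2}+\kappa\Big(1+\frac4{\Lambda^2}\Big)\Big)\|x-y\|\le2\kappa\|x-y\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Consider first $n$ points in some dimension $d'$. Compute a spanner by Lemma~\ref{lem:spanner}, and use its edge vectors as the list $U$ in Lemma~\ref{lem:contract}. After rescaling, we get a map to $\R^T$ that multiplies each distance by a factor in $[1,8\kappa^2]$. This takes time $\tO(N^{2/h}nd'^2)$. Call this operation a \emph{compression}.

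Divide the $d$ coordinates into $m_0=\lceil d/T\rceil$ chunks of $T$ coordinates, padding with zeros. Put $b_0=\lceil N^{1/h}\rceil$ and $b_{j+1}=b_j^2$. While $m_j>1$, step $j$ divides the chunks into $m_{j+1}=\lceil m_j/b_j\rceil$ groups of at most $b_j$ chunks, and compresses each group to one chunk. Squared distances add over groups, so each step has distortion at most $8\kappa^2$. Since $b_j\ge N^{2^j/h}$ and $d\le N^2$, there are at most $\log_2h+3$ steps. The total distortion is $h^{O(\log h)}$.

Step $j$ takes time $\tO(N^{2/h}n\,m_jb_j)$. If another step follows, then $m_j>b_j$, so $m_{j+1}\le2m_j/b_j$ and $m_{j+1}b_{j+1}\le2m_jb_j$. Thus $m_jb_j\le2^jm_0b_0=O(hdN^{1/h})$ in every step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $\ell=\lceil\log_2(6N)\rceil$. We first give each coordinate a label in $\{0,1\}^{\log_2s}$, so that each point has at most $\ell$ non-zero entries with any one label. Let $n_{x,a}$ count the non-zero entries of $x$ with label $a$. For independent labels,
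\[
\E\sum_{x,a}2^{n_{x,a}}=\sum_{x,a}\ \prod_{j:x_j\ne0}\big(1+\Pr[j\text{ has label }a]\big).
\]
For uniform labels, this is at most $2N(1+1/s)^s<6N$. Fix the first bits of all labels, then the second bits, and so on, never increasing this conditional expectation. While the $i$-th bits are being fixed, the product depends only on $x$ and the first $i$ bits of $a$. We store these products, of which there are at most $2N$. Fixing a bit for coordinate $j$ changes two of them for each $x$ with $x_j\ne0$. So the total time is $\tO(N)$, and at the end every $n_{x,a}$ is at most $\ell$.

Next we use DeVore's matrix~\cite{DeVore}. Choose a prime $p\in[4\ell^2,8\ell^2]$, and assign to each coordinate $j$ a distinct polynomial of degree less than $\ell$ over $\mathbb F_p$. Let $f_j\in\R^{p^2}$ be the normalized indicator vector of its graph. Then $0\le\ip{f_j}{f_{j'}}\le1/(4\ell)$ for $j\ne j'$. By Gershgorin's theorem, the map $u\mapsto\sum_ju_jf_j$ preserves squared norms up to a factor $1\pm1/2$ on vectors with at most $2\ell$ non-zero entries. Apply this map separately to the coordinates of each label, and concatenate the $s$ results.
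\end{proof}

\section{Greedy Seeding After Dimension Reduction}\label{sec:greedy}

It remains to cluster the embedded points. In this section, $\OPT$ is the least cost achievable with $k$ centers chosen among the points.

\begin{lemma}\label{lem:greedy}
Given $n>k$ distinct points in $\R^T$ with spread $N^{O(1)}$, we can find in time $\tO(nN^{1/h})$ a set of $k$ centers among them and an assignment of cost $h^{O(1)}\OPT$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cluster} assuming Lemma~\ref{lem:greedy}]
By Theorem~\ref{thm:embed}, it suffices to find a solution of cost $h^{O(1)}\OPT$ for $\Pi X$, with centers among its points. This is trivial if there are at most $k$ distinct points. Otherwise, cut at the gaps of $\Pi X$ as in Lemma~\ref{lem:scales} until there are more than $k$ classes, and let $\tau$ be the length of the last gap cut. The partitions just after and just before this cut show that
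\[
(\tau/2)^z\le\OPT\le n(\Lambda\tau)^z.
\]

In each coordinate, sort all $n$ values, breaking ties arbitrarily. Replace each consecutive difference by the nearest number in $[\Lambda^{-3}\tau,\Lambda^3\tau]$. The new points are distinct and have spread $N^{O(1)}$. An old distance $D$ becomes a distance $D'$ with
\[
\min\{D,\Lambda^3\tau\}\le D'\le D+\tau/\Lambda^2.
\]
The new optimum is therefore at most $2^{z-1}(\OPT+n(\tau/\Lambda^2)^z)\le2^z\OPT$. Lemma~\ref{lem:greedy} returns an assignment whose new cost is at most $h^{O(1)}\OPT<(\Lambda^3\tau)^z$. Every distance it uses has $D'<\Lambda^3\tau$, and hence $D\le D'$. So it costs no more on $\Pi X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:greedy}}

Let $X$ now denote the given points, and let $B(x,r)$ be the set of points within distance $r$ of $x$. Put $\gamma=\ln N/(hT)$, $c=1+11\gamma^{-3/2}=O(h^6)$ and $b=8c^2$. For a given $r$, apply Lemma~\ref{lem:grid} to $X/r$ with unit masses and half-open cells. Let $A(x,r)$ be the set of points in the cells listed by $x$. Then
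\[
B(x,r)\subseteq A(x,r)\subseteq B(x,cr),
\]
and the lists have total length at most $nN^{1/h}$.

We use $O(\log N)$ \emph{radii} $r_0,br_0,b^2r_0,\dots$. They are chosen so that $2bc\,r_0$ is less than the smallest distance and the last radius exceeds the diameter. A \emph{ball} is a pair $(x,r)$ of a point and a radius, and its value is $\val(x,r)=r^z|A(x,r)|$. Because $b\ge c$, the value is non-decreasing in the radius. A ball $(x,r)$ is \emph{available} if $A(x,2br)$ contains no center chosen so far. Repeat the following $k$ times.
\begin{enumerate}
\item Start a \emph{chain} at an available ball of largest value.
\item While the current ball $(x,r)$ has $r>r_0$, move to its \emph{successor}, which is a ball $(x',r/b)$ of largest value with $x'\in A(x,3cr)$.
\item Add the point of the last ball to the center set $C$.
\end{enumerate}
Finally, assign each $x$ to a center in $A(x,2br)$, using the smallest radius $r$ for which one exists.

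\paragraph{Running Time.} For each radius $r$, build the grids for $r$, $3cr$ and $2br$. Values are sums of cell counts, and successors are found from the best ball in each cell. Availability is only ever lost, so one pass over the balls in order of decreasing value finds all starting balls. The first time a cell of the grid for $2br$ receives a center, we mark $(x,r)$ as unavailable for every $x$ that lists the cell, and we record this center for $(x,r)$. The total time is $\tO(nN^{1/h})$.

\paragraph{Approximation.} If $(x,r)$ belongs to a chain, all later points of that chain lie within $3c^2r(1+b^{-1}+\cdots)\le6c^2r$ of $x$. In particular, each chain ends at a new center. For $x\notin C$, the ball $(x,r_0)$ is always available. Let $\lambda$ be the largest value of a ball that is available at the end. Every chain starts with value at least $\lambda$. Its \emph{tail} is the part beginning at its last ball of value at least $\lambda$.

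\begin{claim}\label{cl:tails}
If $(x,r)$ and $(x',r')$ lie in different tails, then $\|x-x'\|>2c(r+r')$.
\end{claim}
\begin{proof}
Suppose not. We may assume that $(x',r')$ lies in the later chain, whose first ball we call $(y,s)$. Then $\|x-y\|\le2cr+2cs+6c^2s\le2cr+bs$. So the center chosen by the earlier chain is within $b(r+s)$ of $y$. Since $(y,s)$ was available, this distance exceeds $2bs$. Thus $r>s$, which means $r\ge bs$, and so $\|x-y\|\le3cr$. The successor of $(x,r)$ therefore exists and has value at least $\val(y,r/b)\ge\val(y,s)\ge\lambda$. This contradicts the definition of the tail.
\end{proof}

Let $O\subseteq X$ be an optimal set of exactly $k$ centers. Say that $o\in O$ \emph{hits} $(x,r)$ if $\|x-o\|\le2cr$. If no point of $O$ hits $(x,r)$, every point of $A(x,r)$ pays at least $r^z$ in the optimum. By Claim~\ref{cl:tails}, the sets $A(x,r)$ from different tails are disjoint. So if we select at most one unhit ball from each tail, the selected values sum to at most $\OPT$. The claim also shows that each $o$ hits balls of at most one tail.

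For $o\in O\setminus C$, let $r_o$ be the largest radius with $2bc\,r_o<\dist(o,C)$. Then $\dist(o,C)\le2b^2c\,r_o$. The ball $(o,r_o)$ is available at the end, so $V_o:=\val(o,r_o)\le\lambda$. For $o\in O\cap C$, put $V_o=0$. We show that
\begin{equation}\label{eq:charge}
\sum_{o\in O}V_o\le\OPT.
\end{equation}
For each tail with a hit ball, take its last hit ball $(x,r)$, and match the tail to some $o$ that hits this ball. Different tails receive different points $o$. We have $\dist(o,C)\le2cr+6c^2r\le br$. If $o\notin C$, this forces $r_o\le r/b$. In that case the successor of $(x,r)$ exists and is unhit. Since $o\in A(x,3cr)$, its value is at least $\val(o,r/b)\ge V_o$. The unmatched tails are as numerous as the unmatched points of $O$, and each begins with an unhit ball of value at least $\lambda$. This proves \eqref{eq:charge}.

Now let $p$ be a point served by $o$ in the optimum. If $o\in C$, then $\dist(p,C)\le\|p-o\|$. Otherwise, $\dist(p,C)\le3b^2c\max\{\|p-o\|,r_o\}$, and at most $|A(o,r_o)|$ points have $\|p-o\|\le r_o$. Hence
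\[
\sum_p\dist(p,C)^z\le(3b^2c)^z\Big(\OPT+\sum_oV_o\Big)\le2(3b^2c)^z\,\OPT.
\]
Each center is assigned to itself. If $p\notin C$ is assigned using radius $r$, then $r>r_0$ and $A(p,2r)$ contains no center, so $\dist(p,C)>2r$. Its assigned center is within $2bc\,r<bc\cdot\dist(p,C)$. Since $b$ and $c$ are $h^{O(1)}$, the lemma follows. \qed

\section{Conclusion and Limitations}

The guarantee of a random line for $k$-means can be matched deterministically in time $N^{1+\delta}$, and no line improves it by more than logarithmic factors in the worst case. The same time suffices for a deterministic constant-factor approximation and for dimension reduction with constant distortion.

These results are theoretical. The constants and logarithmic factors are large, the analysis assumes exact real arithmetic, and we have not implemented the algorithms. We also do not reach the $O(\nnz(X)+n\log n)$ running time of PRONE. Two questions remain. Is there a deterministic $\mathrm{poly}(k)$-approximation in that time? Can the distortion in Theorem~\ref{thm:embed} be reduced to $h^{O(1)}$? The latter would give a polylogarithmic ratio in near-linear time for every $k$.

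\begin{thebibliography}{CHHVW23}

\bibitem[ACW20]{ACW} J.~Alman, T.~M. Chan and R.~Williams. Faster deterministic and Las Vegas algorithms for offline approximate nearest neighbors in high dimensions. In \emph{SODA}, 2020.

\bibitem[CEMMP15]{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.

\bibitem[CF25]{CF} M.~Costa and E.~Farokhnejad. Deterministic $k$-median clustering in near-optimal time. arXiv:2504.15115, 2025.

\bibitem[Cha98]{Chan} T.~M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete \& Computational Geometry}, 20, 1998.

\bibitem[CHHVW23]{CHHVW} M.~Charikar, M.~Henzinger, L.~Hu, M.~V\"otsch and E.~Waingarten. Simple, scalable and effective clustering via one-dimensional projections. In \emph{NeurIPS}, 2023. arXiv:2310.16752.

\bibitem[CSS23]{CSS} V.~Cohen-Addad, D.~Saulpic and C.~Schwiegelshohn. Deterministic clustering in high dimensional spaces: Sketches and approximation. In \emph{FOCS}, 2023. arXiv:2310.04076.

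\bibitem[CSSS89]{CSSS} R.~Cole, J.~S. Salowe, W.~L. Steiger and E.~Szemer\'edi. An optimal-time algorithm for slope selection. \emph{SIAM Journal on Computing}, 18(4), 1989.

\bibitem[DeV07]{DeVore} R.~A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{Journal of Complexity}, 23, 2007.

\bibitem[DGO18]{DGO} D.~Dadush, C.~Guzm\'an and N.~Olver. Fast, deterministic and sparse dimensionality reduction. In \emph{SODA}, 2018.

\bibitem[DS24]{DS} M.~Dupr\'e la Tour and D.~Saulpic. Almost-linear time approximation algorithm to Euclidean $k$-median and $k$-means. arXiv:2407.11217, 2024.

\bibitem[EIO02]{EIO} L.~Engebretsen, P.~Indyk and R.~O'Donnell. Derandomized dimensionality reduction with applications. In \emph{SODA}, 2002.

\bibitem[GMMO00]{GMMO} S.~Guha, N.~Mishra, R.~Motwani and L.~O'Callaghan. Clustering data streams. In \emph{FOCS}, 2000.

\bibitem[Har01]{HP} S.~Har-Peled. A replacement for Voronoi diagrams of near linear size. In \emph{FOCS}, 2001.

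\bibitem[HIS13]{HIS} S.~Har-Peled, P.~Indyk and A.~Sidiropoulos. Euclidean spanners in high dimensions. In \emph{SODA}, 2013.

\bibitem[JJLL26]{JJLL} S.~H.-C. Jiang, Y.~Jin, J.~Lou and P.~Lu. Local search for clustering in almost-linear time. In \emph{SODA}, 2026.

\bibitem[MP03]{MP} R.~R. Mettu and C.~G. Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 32(3), 2003.

\bibitem[MZ13]{MZ} R.~Meka and D.~Zuckerman. Pseudorandom generators for polynomial threshold functions. \emph{SIAM Journal on Computing}, 42(3), 2013.

\bibitem[Ruz09]{Ruzic} M.~Ru\v zi\'c. Making deterministic signatures quickly. \emph{ACM Transactions on Algorithms}, 5(3), 2009.

\end{thebibliography}
\end{document}
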